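\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}

\begin{document}

\title{Truthful Constant-Factor Spectrum Auctions\\ for Interference-Dependent Valuations in Fading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secondary spectrum auctions in which the value of a user is a private non-decreasing function of her signal-to-interference-plus-noise ratio (SINR). For any number $k$ of identical channels, with one channel per user, we give a deterministic truthful mechanism that runs in polynomial time and approximates social welfare within a constant factor. We assume that transmission powers can be chosen freely and that the links lie in a fading metric, such as the plane with path-loss exponent greater than two. Valuations vanish below a constant SINR, are flat above a public bound, and are otherwise arbitrary. In this setting, our mechanism solves a problem posed by Hoefer and Kesselheim, whose randomized $O(\log n)$-approximation for $n$ users requires each valuation to be a single number. Under the same assumptions, we obtain a deterministic truthful $O(\log k)$-approximation when users also have private demands for bandwidth. If values differ across channels, we obtain a constant factor with truthfulness in expectation.
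\end{abstract}

\section{Introduction}

In a secondary spectrum market, the holder of a license sells local access to its channels. Many buyers can share a channel, but each of them degrades the signals of the others. The seller has to decide who transmits, on which channel and at what power, without knowing what the outcome is worth to the buyers. We look for a mechanism that is truthful, runs in polynomial time and yields nearly optimal social welfare.

Auctions with worst-case guarantees usually treat a transmission as a success or a failure. A real link, however, adapts its data rate to its signal-to-interference-plus-noise ratio (SINR), and users differ in what a higher rate is worth to them. A voice call gains nothing beyond a modest SINR, whereas a video stream may be worthless below a high one. The private information of a user is therefore a whole function, and the usual route to truthfulness, through allocation rules that are monotone in a single bid, is not available. Hoefer and Kesselheim~\cite{HK13} gave a universally truthful $O(\log n)$-approximation for $n$ users with one private number each. They left open how to treat valuations that depend on the amount of interference.

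\paragraph{Our Contribution}
We solve this problem for the SINR model with unrestricted power control in \emph{fading metrics}. These are the metrics whose dimension is smaller than the path-loss exponent $\alpha$, and the standard example is the plane with $\alpha>2$. Valuations are non-decreasing functions of the SINR that vanish below a constant $\beta$ and are flat above a public bound $\Gamma$.

First, we give a truthful mechanism for $k$ identical channels and users who need one channel each (Theorem~\ref{thm:truthful}). It is deterministic, so attitudes towards risk play no role. It asks each user for $O(1+\log\Gamma)$ values and uses no linear programming.

Second, its approximation factor is a constant (Theorem~\ref{thm:apx}). The factor depends on $\alpha$, $\beta$ and the growth parameters of the metric. It does not depend on $n$, $k$, $\Gamma$ or the ratio $\Delta$ of the longest to the shortest link. The constant is large, and we do not try to optimize it.

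Third, the technique covers richer private information. If users can aggregate channels, we obtain a deterministic truthful $O(\log k)$-approximation (Theorem~\ref{thm:bundle}). If a user has a different valuation for each channel, we obtain a constant factor, but only with truthfulness in expectation (Theorem~\ref{thm:hetero}). None of our results covers arbitrary metrics, as the mechanism of~\cite{HK13} does.

The idea is to fix, before any bid is seen, a set of allocations that is rich enough to approximate every valuation profile and simple enough to be optimized exactly. We arrange balls of all sizes in a forest. A link that is promised a higher SINR occupies a larger ball. Every chosen link imposes a single knapsack constraint on the chosen links immediately below it in the forest. These constraints imply feasibility, every feasible set splits into a constant number of sets that satisfy them, and dynamic programming finds the best such set. Finally, we show that channels can be assigned by hashing, without regard to the bids, at a constant loss.

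\paragraph{Related Work}
For fixed SINR thresholds, truthful-in-expectation auctions for several channels were obtained by rounding linear programs~\cite{HKV11,HK12}. For example, the guarantee for symmetric valuations in~\cite{HK12} is proportional to $\log n+\log k$. The mechanism of~\cite{HK13} combines sampling with a random price and works for all downward-closed constraints. It can be run as a clock auction, and clock auctions that work in this generality must lose a factor of $\Omega(\log n/\log\log n)$~\cite{Clock26}.

Without incentives, maximizing the number of successful links is NP-hard~\cite{AD09} and admits a constant-factor approximation with power control~\cite{Kes11}. For utilities that depend on the SINR, Kesselheim~\cite{Kes12} gave an $O(\log n)$-approximation. In fading metrics~\cite{Hal12}, conflict graphs yield a factor of $O(\log^*\Delta)$ for weighted links with a fixed threshold~\cite{HT15} and $O(\log\log\Delta)$ for variable rates~\cite{AHT17}. We are not aware of a published constant-factor algorithm for our problem, even without the requirement of truthfulness.

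Several of our tools are known. The recursive power assignment in Lemma~\ref{lem:power} is that of~\cite{Kes11,Kes12}, and the partition in Lemma~\ref{lem:partition} is a form of signal strengthening~\cite{HW09}. The forest resembles systems of dyadic cubes in metric spaces~\cite{HyK12}, and dynamic programs on such hierarchies are common in geometric packing~\cite{EJS05}. Exact optimization over a fixed range is a standard way to obtain truthfulness~\cite{NR07,DN10}. The work lies in finding such a range for SINR constraints with private targets and many channels.

\paragraph{Outline}
Section~\ref{sec:prelim} introduces the model. Section~\ref{sec:main} presents and analyzes the main mechanism, and Section~\ref{sec:general} extends it to richer valuations. Section~\ref{sec:app} lists applications. Two geometric proofs are given in the appendix.

\section{Preliminaries}
\label{sec:prelim}

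\paragraph{Network Model}
There are $k$ channels and a set $\calN$ of $n$ users. User $i$ operates a link from a sender $s_i$ to a receiver $r_i$. The endpoints are public and form a metric space $(X,d)$. We write $d_{ji}=d(s_j,r_i)$ and assume $d_{ii}>0$. An \emph{allocation} assigns each user to at most one channel and gives her a power $\sigma_i>0$. There is no upper limit on powers. If $L$ is the set of users on the channel of $i$, her SINR is
\[
\frac{\sigma_i/d_{ii}^\alpha}{N+\sum_{j\in L\setminus\{i\}}\sigma_j/d_{ji}^\alpha}\enspace,
\]
where $\alpha>1$ is the path-loss exponent and $N>0$ is the ambient noise. The SINR is zero if $i$ has no channel or if one of the distances $d_{ji}$ is zero.

We assume a \emph{fading metric}: there are constants $C_0\ge1$ and $0<m<\alpha$ such that, for all $R\ge r>0$, a ball of radius $R$ contains at most $C_0(R/r)^m$ points of pairwise distance at least $r$. In $\mathbb{R}^m$ this holds with $C_0=3^m$.

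User $i$ has a non-decreasing valuation $v_i\colon[0,\infty)\to[0,\infty)$, and her value is $v_i(\gamma)$ if her SINR is $\gamma$. There are public numbers $0<\beta\le1\le\Gamma$ such that $v_i(\gamma)=0$ for $\gamma<\beta$ and $v_i(\gamma)=v_i(\Gamma)$ for $\gamma\ge\Gamma$. We treat $\beta$ as a constant. Some bound like $\Gamma$ is needed, because a link alone on a channel can reach any SINR. The \emph{social welfare} $v(\calA)$ of an allocation $\calA$ is the sum of the users' values.

\paragraph{Mechanism Design}
Each user reports a bid function $b_i$, which we access by value queries. The mechanism chooses an allocation and payments, and the utility of a user is her value minus her payment. A deterministic mechanism is \emph{truthful} if $b_i=v_i$ maximizes this utility for all bids of the other users. A randomized mechanism is \emph{truthful in expectation} if the same holds for the expected utility. Polynomial time means polynomial in $n$, $k$ and $\log\Gamma$, with arithmetic on distances and powers counted at unit cost.

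\section{A Truthful Auction for Interference-Dependent Valuations}
\label{sec:main}

We first describe the range of the mechanism, which depends only on public data. Fix $M\ge8$ with $M^{\alpha-m}\ge1+2^mC_0$, and let
\[
\chi=\lceil16^mC_0\rceil,\qquad
C_1=2^\alpha C_0\sum_{a,b\ge0}(2^aM^b)^{m-\alpha},\qquad
\Lambda=12\,(108\,C_1)^{1/\alpha}\enspace.
\]
The series converges because $m<\alpha$.

\paragraph{Offers}
For a user $i$ and an integer $t$, let $\gamma_{it}=(M^t/(\Lambda d_{ii}))^\alpha$. If $1\le\gamma_{it}<M^\alpha\Gamma$, we call $(i,t)$ an \emph{offer} with \emph{level} $t$ and \emph{target} $\gamma_{it}$. Its bid is $b_i(\gamma_{it})$. Each user has $O(1+\log\Gamma)$ offers. For every $\gamma\in[1,\Gamma]$, one of them has its target in $[\gamma,M^\alpha\gamma)$.

\paragraph{The Forest}
For each level $t$ at which there is an offer, choose a maximal set $Z_t\subseteq X$ of points of pairwise distance at least $M^t/4$. At most $\chi$ of these points lie within distance $4M^t$ of any one of them. We can therefore color $Z_t$ greedily with $\chi$ colors so that points of equal color are more than $4M^t$ apart.

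A \emph{node} $u$ is a pair $(z,t)$ with $z\in Z_t$. It has center $z_u=z$, radius $R_u=M^t$, the color of $z$ in $Z_t$, and the \emph{territory}
\[
B_u=\{x\in X\mid d(x,z_u)\le2R_u\}\enspace.
\]
The parent of $u$ is the node $w$ of smallest radius that has the same color and satisfies $R_w>R_u$ and $d(z_u,z_w)\le R_w$. If it exists, it is unique by the coloring. This defines one forest per color. We write $u\prec w$ if $u$ is a proper descendant of $w$, and $u\preceq w$ if equality is allowed.

\begin{lemma}
\label{lem:forest}
For every node $w$ the following hold, where $u$ ranges over the nodes with the color of $w$.
\begin{enumerate}
\item[(a)] If $u\preceq w$, then $B_u\subseteq B_w$.
\item[(b)] $\sum_{u\prec w}R_u^\alpha\le R_w^\alpha$.
\item[(c)] If $R_u<R_w$ and $d(z_u,z_w)\le\frac34R_w$, then $u\prec w$.
\item[(d)] The sum of $(R_u/d(z_u,z_w))^\alpha$ over all $u$ with $R_u\le R_w$ and $u\not\preceq w$ is at most $C_1$.
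\end{enumerate}
\end{lemma}

The proof is in the appendix. We place the offer $o=(i,t)$ at the node $u(o)=(z,t)$, where $z$ is a fixed point of $Z_t$ nearest to $s_i$. The offer inherits the color and the radius of its node. By maximality of $Z_t$ we have $d(z,s_i)\le M^t/4$. Since also $d_{ii}\le M^t/\Lambda\le M^t/4$, both endpoints of the link are within distance $M^t/2$ of $z$.

\paragraph{Admissible Sets}
Let $o$ be an offer of user $i$ at node $w$. The \emph{cost} of a node $u\prec w$ for $o$ is
\[
\kappa_o(u)=\left(\frac{R_uR_w}{d(s_i,B_u)\,d(r_i,B_u)}\right)^{\alpha}\in(0,\infty]\enspace.
\]
Let $\hat\kappa_o(u)$ be this cost rounded up to a multiple of $1/(2n)$.

Consider a set $S$ of offers that have one color and are placed at distinct nodes. We call $o'\in S$ a \emph{child} of $o\in S$ if $u(o')\prec u(o)$ and no offer of $S$ lies strictly between them in the forest. The set $S$ is \emph{admissible} if
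\[
\sum_{o'\text{ child of }o}\hat\kappa_o(u(o'))\le1\qquad\text{for all }o\in S\enspace.
\]
It is \emph{sparse} if the corresponding sums of the unrounded costs are all at most $1/2$. A sparse set with at most $n$ offers is admissible.

\begin{lemma}
\label{lem:power}
An admissible set contains at most one offer of each user. For every subset of an admissible set, one can compute in polynomial time powers under which its links share one channel and each link has an SINR exactly equal to its target.
\end{lemma}

This proof is also in the appendix. Equality matters here: a user who received more than her target would have a value that the mechanism has not accounted for.

\paragraph{The Mechanism}
Let $H$ be the power of two with $2k\le H<4k$. Let $\calG$ be a family of maps $g\colon\calN\to\{1,\dots,H\}$ such that, for uniformly random $g\in\calG$, the values $g(i)$ are uniform and pairwise independent. Affine maps over a binary field, truncated to $\log_2H$ bits, give such a family of size $O((n+k)^2)$. Algorithm~\ref{alg:main} tries all colors and all maps. Under a map $g$, user $i$ may use only channel $g(i)$, and she is not served if $g(i)>k$.

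\begin{algorithm}[t]
construct the offers and the forests, and collect the bids for all offers\;
\ForAll{colors $\phi$, maps $g\in\calG$ and channels $c\in\{1,\dots,k\}$}{
let $S_c(\phi,g)$ be an admissible set of color $\phi$ with maximum total bid that contains only offers of users with $g(i)=c$\;
}
choose $(\phi,g)$ to maximize the total bid $W$ of $S_1(\phi,g),\dots,S_k(\phi,g)$\;
serve $S_c(\phi,g)$ on channel $c$, with the powers of Lemma~\ref{lem:power}\;
\ForAll{$i\in\calN$}{
let $W_{-i}$ be the maximum obtained when all bids of $i$ are set to $0$\;
charge $i$ the amount $W_{-i}$ minus the total bid of the offers served to other users\;
}
\caption{Truthful auction for interference-dependent valuations}
\label{alg:main}
\end{algorithm}

\begin{theorem}
\label{thm:truthful}
In the model of Section~\ref{sec:prelim}, Algorithm~\ref{alg:main} is truthful and runs in polynomial time. Payments are non-negative, and a truthful user has non-negative utility.
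\end{theorem}

\begin{proof}
The algorithm maximizes the total bid over a set of allocations that does not depend on the bids. By Lemma~\ref{lem:power}, a user who is served the offer $(i,t)$ has value exactly $v_i(\gamma_{it})$. Her utility is her value, plus the total bid of the other users' served offers, minus $W_{-i}$. The last term does not depend on her report, and a truthful report makes the algorithm maximize the sum of the first two. Her utility is then $W-W_{-i}\ge0$. Her payment is non-negative by the definition of $W_{-i}$.

It remains to find an admissible set of maximum weight, given a color and a set of offers with weights $y(o)$. We allow arbitrary real weights for later use. For a node $w$, let $F(w)$ be the maximum weight of an admissible set that has an offer at $w$ and all other offers below $w$, with $F(w)=-\infty$ if there is no such set. The constraint of an offer involves only the nodes of its children. Therefore
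\[
F(w)=\max_{o:\,u(o)=w}\Bigl(y(o)+\max_U\sum_{u\in U}F(u)\Bigr)\enspace,
\]
where $U$ ranges over the antichains of proper descendants of $w$ with $\sum_{u\in U}\hat\kappa_o(u)\le1$, including the empty one.

The inner maximum is a knapsack problem on a tree with $2n+1$ possible budgets. For a given budget, the best antichain in the subtree of a node either consists of that node or divides the budget among the subtrees directly below it. We merge these subtrees one at a time, which takes polynomial time. We thus compute $F$ from the leaves upwards. The best admissible set corresponds to an antichain of the forest with maximum total $F$-value, which is found in the same way without a budget.
\end{proof}

We turn to the approximation factor. We first extract sparse sets from an arbitrary allocation and then move them to the channels prescribed by a map $g$. Let $C_2=\lceil32^\alpha(\Lambda M)^{2\alpha}/\beta^2\rceil$.

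\begin{lemma}
\label{lem:partition}
Suppose that the links in $L$ can share a channel so that link $i$ has SINR at least $\gamma_i\in[\beta,\Gamma]$. Let $o_i$ be the offer of $i$ with the smallest target that is at least $\max\{1,\gamma_i\}$. Then $L$ can be partitioned into $C_2$ classes such that, within each class, the offers $o_i$ of any one color form a sparse set.
\end{lemma}

\begin{proof}
Write $u_i=u(o_i)$, $R_i=R_{u_i}$ and $\rho_i=\gamma_i^{1/\alpha}d_{ii}$. The target of $o_i$ is at most $M^\alpha\gamma_i/\beta$, so $R_i\le\Lambda M\beta^{-1/\alpha}\rho_i$. The SINR constraints give
\[
\sigma_i\ge\rho_i^\alpha\sum_{h\ne i}\frac{\sigma_h}{d_{hi}^\alpha}
\qquad\text{and}\qquad
\sigma_h\ge\rho_h^\alpha\frac{\sigma_i}{d_{ih}^\alpha}\quad\text{for }h\ne i\enspace.
\]
Substituting the second inequality into the first shows that $\sum_{h\ne i}(\rho_i\rho_h/(d_{ih}d_{hi}))^\alpha\le1$. Hence the symmetric weights
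\[
\omega_{ih}=\left(\frac{R_iR_h}{d_{ih}d_{hi}}\right)^\alpha
\qquad\text{satisfy}\qquad
\sum_{h\ne i}\omega_{ih}\le\frac{(\Lambda M)^{2\alpha}}{\beta^2}\enspace.
\]
Take a partition into $C_2$ classes that minimizes the total weight of the pairs within classes. No link can reduce this total by moving. So the weight from any link to its own class is at most $32^{-\alpha}$.

Let $i\ne h$ belong to the same class, with $u_h\preceq u_i$. All four endpoints lie in $B_{u_i}$, so $d_{ih},d_{hi}\le4R_i$. From $\omega_{ih}\le32^{-\alpha}$ we get $d_{ih}d_{hi}\ge32R_iR_h$, and therefore $d_{ih},d_{hi}\ge8R_h$. In particular $R_h<R_i$, so the nodes are distinct.

The territory $B_{u_h}$ has diameter at most $4R_h$ and contains $s_h$ and $r_h$. It follows that $d(s_i,B_{u_h})\ge d_{ih}/2$ and $d(r_i,B_{u_h})\ge d_{hi}/2$. Thus $\kappa_{o_i}(u_h)\le4^\alpha\omega_{ih}$, and the children of $o_i$ have total cost at most $8^{-\alpha}\le1/2$.
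\end{proof}

Let $S$ be a sparse set and $u$ a node of its color. The \emph{owner} of $u$ in $S$ is the offer $o\in S$ with the lowest node satisfying $u\preceq u(o)$, if there is one. The next lemma allows us to mix offers from different sparse sets.

\begin{lemma}
\label{lem:mix}
Let $S'$ be a set of offers of one color. Suppose that each $o\in S'$ has a \emph{home}, which is a sparse set containing $o$. Suppose also that, for all distinct $o,o'\in S'$, the offer $o$ is not the owner of $u(o')$ in the home of $o$. Then $S'$ is sparse.
\end{lemma}

\begin{proof}
An offer owns its own node in its home, so the nodes of $S'$ are distinct. Fix $o\in S'$, and let $o'$ be a child of $o$ in $S'$. In the home of $o$, the owner of $u(o')$ lies strictly below $o$. Hence $u(o')\preceq u(p)$ for some child $p$ of $o$ in that home.

Consider all children of $o$ in $S'$ that lie in the subtree of a given $u(p)$. They form an antichain, so either there is just one, at $u(p)$, or all lie strictly below $u(p)$. By Lemma~\ref{lem:forest}(b), the $\alpha$-th powers of their radii sum to at most $R_{u(p)}^\alpha$. By Lemma~\ref{lem:forest}(a), their territories lie in $B_{u(p)}$. Their total cost for $o$ is therefore at most $\kappa_o(u(p))$. Summing over $p$ gives at most $1/2$.
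\end{proof}

\begin{theorem}
\label{thm:apx}
In the model of Section~\ref{sec:prelim}, let $\calA$ be the allocation of Algorithm~\ref{alg:main} under truthful bids. For every allocation $\calA^\ast$,
\[
v(\calA)\ge\frac{1}{8\chi C_2}\cdot v(\calA^\ast)\enspace.
\]
\end{theorem}

\begin{proof}
Remove from $\calA^\ast$ all users whose SINR is below $\beta$. For each remaining user, let $\gamma_i$ be the minimum of $\Gamma$ and her SINR in $\calA^\ast$, and let $o_i$ be as in Lemma~\ref{lem:partition}. The bid for $o_i$ is at least her value in $\calA^\ast$. Keep the color whose offers have the largest total bid. Then apply Lemma~\ref{lem:partition} to each channel and keep the best class. This yields sparse sets $S_1,\dots,S_k$ of one color that involve disjoint sets of users and have total bid at least $v(\calA^\ast)/(\chi C_2)$. The home of $o_i$ is the set containing it.

Call $j\ne i$ a \emph{rival} of $i$ if $o_j$ owns $u(o_i)$ in the home of $o_j$. A node has at most one owner in each set, so $i$ has at most $k$ rivals. Draw $g\in\calG$ uniformly at random. We say that $i$ \emph{survives} if $g(i)\le k$ and $g(j)\ne g(i)$ for all rivals $j$ of $i$. By pairwise independence, this happens with probability at least
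\[
\frac kH\Bigl(1-\frac kH\Bigr)\ge\frac14\cdot\frac12\enspace.
\]
So for some $g$, the survivors hold at least one eighth of the total bid. For each channel $c$, the offers of the survivors with $g(i)=c$ form a sparse set by Lemma~\ref{lem:mix}. This set has at most $n$ offers and is therefore admissible. The resulting allocation lies in the range over which Algorithm~\ref{alg:main} maximizes.
\end{proof}

\section{General Technique for Richer Valuations}
\label{sec:general}

The offers and the four lemmas do not refer to valuations, so we can reuse them when users have more private information. We keep all assumptions on the metric, the powers, $\beta$ and $\Gamma$.

Suppose first that a user may transmit on several channels, with a separate power on each. Her valuation $v_i(q,\gamma)$ is the value of having $q$ channels with SINR at least $\gamma$ on each of them. It is non-decreasing in both arguments, vanishes for $\gamma<\beta$, and is flat in $\gamma$ above $\Gamma$. Her value for an allocation is the largest $v_i(q,\gamma)$ among the pairs $(q,\gamma)$ that the allocation provides.

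\begin{theorem}
\label{thm:bundle}
For valuations $v_i(q,\gamma)$ as above, there is a deterministic truthful polynomial-time mechanism with approximation factor $32\chi C_2(\log_2k+2)$.
\end{theorem}

\begin{proof}
Let $q$ range over $k$ and the powers of two below $k$. For each $q$, form $k_q=\lfloor k/q\rfloor\ge k/(2q)$ disjoint blocks of $q$ channels and treat each block as one channel. Use the range of Algorithm~\ref{alg:main} for these blocks, with bids $b_i(q,\gamma_{it})$ and with $H$ the power of two in $[4k/q,8k/q)$. The mechanism maximizes over the union of these ranges and charges payments as before. The proof of Theorem~\ref{thm:truthful} applies unchanged.

Consider any allocation $\calA^\ast$. Each user with positive value obtains it from some $q_i$ channels with SINR at least $\gamma_i\in[\beta,\Gamma]$. Remove all other transmissions and define $o_i$ as in Lemma~\ref{lem:partition}. Rounding $q_i$ up to a block size $q$ gives $q/2<q_i\le q$. Keep only the users of the best combination of block size and color. Their total bid $V$ is at least $v(\calA^\ast)/(\chi(\log_2k+2))$.

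Divide the bid of each user equally among her $q_i$ channels. For each channel $c$, let $S_c$ be the sparse set given by the class of Lemma~\ref{lem:partition} with the largest total share. Each user now independently draws one of her $q_i$ channels, say $c(i)$, uniformly at random. She is \emph{active}, with home $S_{c(i)}$, if $o_i\in S_{c(i)}$. The expected total bid of the active users is at least $V/C_2$.

Define rivals among the active users as before, and condition on a choice of $c(i)$ that makes $i$ active. In each $S_c$, the node $u(o_i)$ has at most one owner. If this owner belongs to a user $j\ne i$, then $c(j)=c$ with probability $1/q_j\le2/q$. So $i$ has at most $2k/q\le H/2$ rivals in expectation. For an independent uniform map $g$, the probability that $g(i)\le k_q$ and no rival has the same value is at least $k_q/(2H)\ge1/32$. By Lemma~\ref{lem:mix}, the survivors form an admissible set on each block. Hence the range contains an allocation with total bid at least $V/(32C_2)$.
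\end{proof}

Next, suppose that each user needs one channel but has a separate valuation $v_{ic}$ for each channel $c$. Hashing no longer works, because a user may value only one channel. We replace it by a configuration linear program, as in~\cite{FGMS11}, and obtain truthfulness as in~\cite{LS11}. The rounding is a simple case of the method in~\cite{Ala14}.

\begin{theorem}
\label{thm:hetero}
For channel-dependent valuations $v_{ic}$ with rational values, there is a polynomial-time mechanism that is truthful in expectation and has approximation factor $2\chi C_2$ in expectation.
\end{theorem}

\begin{proof}
Introduce a variable $x_{cS}\ge0$ for each channel $c$ and each admissible set $S$. Let $x_{ic}$ be the sum of $x_{cS}$ over the sets $S$ that contain an offer of $i$. We solve
\[
\max\ \sum_{c,S}x_{cS}\sum_{(i,t)\in S}b_{ic}(\gamma_{it})
\quad\text{subject to}\quad
\sum_Sx_{cS}\le1\ \text{ for all }c,\qquad
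\sum_cx_{ic}\le1\ \text{ for all }i\enspace.
\]
To separate the dual, we need an admissible set of maximum weight for the weights $b_{ic}(\gamma_{it})-y_i$, where $y_i$ is the dual variable of user $i$. The dynamic program in the proof of Theorem~\ref{thm:truthful} finds it. The ellipsoid method therefore yields an optimal solution with polynomial support. Under truthful bids, the sets $S_1,\dots,S_k$ from the proof of Theorem~\ref{thm:apx} show that its value is at least $v(\calA^\ast)/(\chi C_2)$ for every allocation $\calA^\ast$.

For $c=1,\dots,k$, independently draw a set $S$ with probability $x_{cS}$, and the empty set with the remaining probability. If $S$ contains an offer of a user $i$ who is still unserved, serve this offer on $c$ with probability $1/(2-\sum_{c'<c}x_{ic'})$. By induction, $i$ is unserved before step $c$ with probability $1-\frac12\sum_{c'<c}x_{ic'}$, and this event is independent of the set drawn for $c$. Thus each offer $o$ is served on $c$ with probability exactly $\frac12\sum_{S\ni o}x_{cS}$. By Lemma~\ref{lem:power}, the served offers can be given exactly their targets.

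The expected value of every user is therefore half of her true value for $x$. The feasible region does not depend on the bids. Charging half of the payments that Algorithm~\ref{alg:main} would charge with this region as its range makes the mechanism truthful in expectation.
\end{proof}

\section{Applications and Results}
\label{sec:app}

All applications assume a fading metric and unrestricted power control.

\paragraph{Fixed Thresholds}
If $v_i$ jumps from $0$ to $w_i$ at a constant threshold, we recover single-hop scheduling with power control as studied in~\cite{HK13}. Algorithm~\ref{alg:main} improves the factor from $O(\log n)$ to $O(1)$ and removes the randomization. The guarantee remains valid if each user also has a private threshold in $[\beta,\Gamma]$.

\paragraph{Flexible Data Rates}
Let the rate of a link be $\log(1+\gamma)$ for $\gamma\in[\beta,\Gamma]$, with zero rate below this range and no further gain above it. Any private non-decreasing value for the rate, with value zero at rate zero, fits our model. Concavity is not required, so users may insist on a minimum rate. Theorem~\ref{thm:bundle} covers users who aggregate $q$ channels at a common SINR and have an arbitrary non-decreasing value for the rate $q\log(1+\gamma)$.

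\paragraph{Choice of Receivers}
Suppose that user $i$ may connect her sender to any one receiver from a public list, such as a list of access points, and has a separate valuation for each. We add all listed receivers to $X$ and create offers for each of them. Two offers of $i$ at the same level have the same node. Two offers at different levels exclude each other by the first paragraph of the proof of Lemma~\ref{lem:power}, which uses only the sender. An admissible set thus still contains at most one offer per user. All other arguments refer only to the chosen links, so Theorems~\ref{thm:truthful} and~\ref{thm:apx} continue to hold, with a running time polynomial in the length of the lists.

\section{Conclusion}

In fading metrics with unrestricted power control, private dependence on interference costs only a constant factor in social welfare, and randomization is unnecessary. The reason is that SINR constraints can be replaced by nested knapsack constraints, over which welfare can be maximized exactly.

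Several questions remain open. Lemma~\ref{lem:forest} needs $\alpha>m$, so we obtain nothing for the plane with $\alpha\le2$ or for general metrics. We also do not treat limits on transmission power. Finally, we do not know whether the factor $\log k$ in Theorem~\ref{thm:bundle} can be removed, or whether Theorem~\ref{thm:hetero} holds with universal truthfulness.

\appendix
\section{Appendix}
\subsection{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
(a) If $w$ is the parent of $u$ and $x\in B_u$, then $d(x,z_w)\le2R_u+R_w\le2R_w$. The general case follows by induction.

(b) The descendants of radius $R_w/M^b$ have their centers in $B_w$, and these centers are more than $R_w/M^b$ apart. So there are at most $C_0(2M^b)^m$ of them. By the choice of $M$,
\[
\sum_{u\prec w}R_u^\alpha\le2^mC_0R_w^\alpha\sum_{b\ge1}M^{-b(\alpha-m)}=\frac{2^mC_0}{M^{\alpha-m}-1}\,R_w^\alpha\le R_w^\alpha\enspace.
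\]

(c) Let $u'$ be the highest node with $u\preceq u'$ and $R_{u'}<R_w$. By (a), $z_u\in B_{u'}$. Since $R_{u'}\le R_w/8$, we get $d(z_{u'},z_w)\le2R_{u'}+\frac34R_w\le R_w$. Hence $u'$ has a parent of radius at most $R_w$. By the choice of $u'$, this radius equals $R_w$. The coloring then forces the parent to be $w$.

(d) Every node in the sum satisfies $d(z_u,z_w)>\frac34R_w$, by (c) if $R_u<R_w$ and by the coloring otherwise. For integers $a,b\ge0$, consider the nodes with $R_u=R_w/M^b$ and $2^{a-1}R_w<d(z_u,z_w)\le2^aR_w$. There are at most $C_0(2^aM^b)^m$ of them, and each contributes at most $2^\alpha(2^aM^b)^{-\alpha}$. Summing over $a$ and $b$ gives $C_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Suppose that an admissible set contains two offers of user $i$, at nodes $u$ and $w$ with $R_u<R_w$. Both centers are within $R_w/4$ of $s_i$, so $u\prec w$ by Lemma~\ref{lem:forest}(c). Then $u\preceq u'$ for the node $u'$ of some child of the offer at $w$. As $s_i\in B_u\subseteq B_{u'}$, this child has infinite cost, which is a contradiction.

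We can therefore identify offers with links. Let $u_i$, $z_i$, $R_i$ and $\gamma_i$ be the node, center, radius and target of link $i$. Let $\lambda_i=R_i/\Lambda=\gamma_i^{1/\alpha}d_{ii}$, and note that $\lambda_i\ge d_{ii}$. Number the links by non-increasing radius. We first show that, for every $i$,
\begin{equation}
\label{eq:small}
\sum_{h>i}\left[\Bigl(\frac{\lambda_h}{d_{hi}}\Bigr)^\alpha+\Bigl(\frac{\lambda_h}{d_{ih}}\Bigr)^\alpha+\Bigl(\frac{\lambda_h\lambda_i}{d_{hi}d_{ih}}\Bigr)^\alpha\right]\le\tau:=\frac1{12\cdot3^\alpha}\enspace.
\end{equation}

\textbf{Case 1: Links $h$ with $u_h\prec u_i$.} Each such link lies in the subtree of a child $p$ of $i$. Its endpoints lie in $B_{u_p}$, so $d_{ih}\ge d(s_i,B_{u_p})$ and $d_{hi}\ge d(r_i,B_{u_p})$. By Lemma~\ref{lem:forest}(b), the values $R_h^\alpha$ in this subtree, including that of $p$, sum to at most $2R_p^\alpha$. Admissibility now gives
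\[
\sum_{h:\,u_h\prec u_i}\Bigl(\frac{R_hR_i}{d_{hi}d_{ih}}\Bigr)^\alpha\le2\enspace.
\]
Moreover, $d_{hi},d_{ih}\le4R_i$, so each of $(R_h/d_{hi})^\alpha$ and $(R_h/d_{ih})^\alpha$ is at most $4^\alpha$ times the corresponding summand. These links contribute at most $(4\cdot4^\alpha+2)\Lambda^{-\alpha}$ to~\eqref{eq:small}.

\textbf{Case 2: Links $h>i$ with $u_h\not\preceq u_i$.} Let $D=d(z_h,z_i)$. Both $d_{hi}$ and $d_{ih}$ are at least $D-(R_h+R_i)/2$. If $R_h=R_i$, then $D>4R_i$. Otherwise $R_h\le R_i/8$, and $D>\frac34R_i$ by Lemma~\ref{lem:forest}(c). In both cases
\[
d_{hi},d_{ih}\ge D/4\ge\tfrac3{16}R_i\ge\lambda_i\enspace.
\]
Each of the three terms for $h$ is thus at most $(4\lambda_h/D)^\alpha$. By Lemma~\ref{lem:forest}(d), these links contribute at most $3\cdot4^\alpha C_1\Lambda^{-\alpha}$.

Since $C_1\ge1$, the total is at most $9\cdot4^\alpha C_1\Lambda^{-\alpha}=\tau$. This proves~\eqref{eq:small}.

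We now assign powers in order of the numbering. Let
\[
I_i=N+\sum_{j<i}\frac{\sigma_j}{d_{ji}^\alpha},\qquad
\sigma_i=2\lambda_i^\alpha I_i,\qquad
J_i=\sum_{h>i}\frac{\sigma_h}{d_{hi}^\alpha}\enspace.
\]
If $J_i\le I_i$, then $\sigma_i\ge\lambda_i^\alpha(I_i+J_i)$, so link $i$ has SINR at least $\gamma_i$. To bound $J_i$, we expand the powers:
\[
J_i=2\sum_{h>i}\Bigl(\frac{\lambda_h}{d_{hi}}\Bigr)^\alpha\Bigl(N+\sum_{j<h}\frac{\sigma_j}{d_{jh}^\alpha}\Bigr)\enspace.
\]
By~\eqref{eq:small}, the noise terms sum to at most $2\tau N$. The terms with $j=i$ sum to at most $2\tau\sigma_i/\lambda_i^\alpha=4\tau I_i$.

Fix $j\ne i$ and consider $h>\max\{i,j\}$. By~\eqref{eq:small} we have $d_{hh}\le\lambda_h\le d_{hi}$. The triangle inequality gives $d_{ji}\le d_{jh}+d_{hh}+d_{hi}\le3\max\{d_{jh},d_{hi}\}$, and hence
\[
\frac{\lambda_h^\alpha}{d_{hi}^\alpha d_{jh}^\alpha}\le\frac{3^\alpha}{d_{ji}^\alpha}\left[\Bigl(\frac{\lambda_h}{d_{hi}}\Bigr)^\alpha+\Bigl(\frac{\lambda_h}{d_{jh}}\Bigr)^\alpha\right]\enspace.
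\]
We sum over $h$ and apply~\eqref{eq:small} to both $i$ and $j$. The terms of $J_i$ that involve $\sigma_j$ then total at most $4\cdot3^\alpha\tau\,\sigma_j/d_{ji}^\alpha=\frac13\sigma_j/d_{ji}^\alpha$. Altogether,
\[
J_i\le2\tau N+4\tau I_i+\tfrac13(I_i-N+J_i)\le\tfrac23I_i+\tfrac13J_i\enspace,
\]
which gives $J_i\le I_i$.

It remains to meet the targets exactly. Restrict $\sigma$ to the given subset of links. Let $A$ be the matrix with entries $A_{ij}=\lambda_i^\alpha/d_{ji}^\alpha$ for $j\ne i$ and zero diagonal, and let $\nu_i=\lambda_i^\alpha N>0$. We have shown that $\sigma\ge A\sigma+\nu$ with $\sigma>0$. Hence the non-negative matrix $A$ has spectral radius less than one. The linear system $\sigma'=A\sigma'+\nu$ therefore has the unique solution $\sigma'=\sum_{a\ge0}A^a\nu>0$. Under $\sigma'$, every link has an SINR exactly equal to its target.
\end{proof}

\end{document}
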